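# EXPONENTIAL LOWER BOUNDS FOR RELATIVE PARAMETRIZATIONS OF LINEAR SYSTEMS WITH VARIABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**:

Following J.-F. Pommaret, a *relative parametrization* of an $r$-pure differential module $M$ is an embedding $M\subseteq L$ where $L$ has codimension and projective dimension equal to $r$. We measure its size by the multiplicity $\alpha(L)$, which counts the arbitrary functions of $n-r$ variables in the potentials. With constant coefficients, one can always achieve $\alpha(L)\le \alpha(M)^{r+1}$.

For every $r\ge2$ and $s\ge 1$, we construct a system in $n=r+2s$ variables, over a differential field $K$ generated by the variables and by generic coefficients, such that $\alpha(M)=2$ while the least value of $\alpha(L)$ over $K$ is exactly $2^s$. The method also shows that the classical potential of a closed basic form is optimal for a generic foliation with leaves of dimension $r\geq 2$. Finally, systems with polynomial coefficients show that $\alpha(L)=\alpha(M)$ may be impossible whenever $1\le r\le n-3$.

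The *first idea* is that any module of codimension at least two can be differentiated in a unique way with respect to free functions contained in its coefficients.

The *second idea* is to deduce that an infinite-dimensional Lie algebra of symmetries of $M$ acts on *every* possible $L$.

The *third idea* is to extract from this action a representation of a semisimple Lie algebra of dimension at most $\alpha(L)$.

**KEY WORDS**:

Pure module, relative parametrization, projective dimension, multiplicity, foliation, Lie algebra of vector fields, characteristic variety.

## 1) INTRODUCTION

Let $K$ be a differential field of characteristic zero with $n$ commuting derivations $\partial_j$, and let $D=D_K=K[d_1,\dots,d_n]$. A linear system with coefficients in $K$ defines a finitely generated left $D$-module $M$. If its codimension is $cd(M)=r$, the general solution depends on $\alpha(M)$ arbitrary functions of $n-r$ variables and on functions of fewer variables, where $\alpha(M)$ is the multiplicity.

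A torsion-free module embeds into a free module of the same rank, so it can be parametrized without superfluous arbitrary functions ([17], see [16] for examples). In [14], Pommaret looks for the analogue for an $r$-pure module, that is, a module all of whose non-zero submodules have codimension $r$. Algebraic analysis provides an embedding $M\subseteq L$ with projective dimension $pd(L)\le r$ ([5], [8], [14, Theorem 4.1]), but this $L$ need not be a torsion module. The problem closing section 4 of [14] asks for an $L$ which is also $r$-pure.

Section 5 of [14] proposes a construction with $\alpha(M)$ potentials, inspired by Macaulay [11] and intended for variable coefficients as well (see also [15]). Examples 1.2, 1.3, 5.8 and 5.11 of that paper all have $\alpha(L)=\alpha(M)$.

We study how far this can go. Set

$$\pi(M)=\inf\{\alpha(L)\mid M\subseteq L,\ cd(L)=pd(L)=r\}\ \ge\ \alpha(M).$$

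Here $L$ runs over all finitely generated modules over the same ring $D_K$. We impose nothing on its order, its number of unknowns or its characteristic variety.

**Example 1.1**: Take $n=4$ and $K=\mathbb C(x^1,x^2,x^3,t)$. The equations of a magnetic field frozen in a flow,

$$\partial_t\mathbf B=\operatorname{curl}(v\times\mathbf B),\qquad \operatorname{div}\mathbf B=0,$$

define a $1$-pure module with $\alpha=2$. For constant $v$ we have $\pi=2$. For $v=(x^2,\,x^3,\,tx^1+1)$, where the superscripts are indices, we shall find $\pi=3$.

**Example 1.2**: Take $n=6$ and four generic functions $u^1,\dots,u^4$. Let $K$ be the differential field generated by the independent variables and the coefficients of $\omega_1=\mathrm du^1\wedge\mathrm du^2$ and $\omega_2=\mathrm du^3\wedge \mathrm du^4$. The first order system

$$\mathrm d\Psi=0,\qquad \Psi\wedge(\omega_1+\omega_2)=0$$

for a $2$-form $\Psi$ defines a $2$-pure module with $\alpha=2$ and $\pi=4$.

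Our results are the following.

- For $r\ge2$ and $n=r+2s$, a system with generic coefficients extending Example 1.2 has $\alpha=2$ and $\pi=2^s$ (Theorem 5.1). Thus, for each $r\ge 2$, *no function of $\alpha(M)$ bounds $\pi(M)$ independently of $n$*, although such a bound exists with constant coefficients.
- For $r\ge2$, $m=n-r$ and $2\le p\le m-1$, the closed basic $p$-forms of a generic foliation of codimension $m$ have $\alpha=\binom{m-1}{p-1}$ and $\pi=\binom m{p-1}$ (Theorem 5.3).
- The equality $\pi=\alpha$ holds for all $r$-pure modules over all $K$ if and only if $r=0$ or $r\ge n-2$. In every other case it fails for a system with polynomial coefficients (Theorem 6.1 and Corollary 6.2).

The field of coefficients matters. In all these examples, $\pi$ drops to $\alpha$ once first integrals of a foliation are adjoined to $K$. The lower bounds apply to every procedure that uses only rational operations and differentiations, starting from elements of $K$.

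The closest negative results that we know are commutative. They are the recent domains without small Cohen–Macaulay modules ([13], see the survey [1]). They exclude modules over a prescribed domain, whereas our $L$ may have any additional characteristics. By Proposition 2.3, no example with constant coefficients can make $\pi$ unbounded for fixed $\alpha$ and $r$.

Several tools are borrowed. Lemma 4.1 is an argument with the Atiyah class [2], related to Vinogradov's one-line theorem (see [10]). The degree argument of Theorem 4.4 is in the spirit of Rudakov's work on Lie algebras of vector fields [18], and the generating function used there is a pseudo-action as in [3]. The module of rank two in section 3 is an instance of Serre's construction (see [7]). Section 6 uses Gabber's theorem in the way of Bernstein and Lunts [4].

In section 2 we recall the module theory and the known upper bounds. In section 3 we construct the systems. In section 4 we determine the structure that any parametrizing module must have, and in section 5 we deduce the lower bounds. Section 6 treats polynomial coefficients.

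## 2) TOOLS FROM MODULE THEORY

For a non-zero finitely generated $D$-module $M$ with a good filtration, we have $\dim_KM_q=\alpha(M)\,q^d/d!+\cdots$ for large $q$, where $d=\dim M=n-cd(M)$. We set $cd(0)=\infty$. We use the following standard facts ([5], [8], [14, section 3]).

- In a short exact sequence, the dimension of the middle term is the maximum of the two others, and the multiplicities in that dimension add.
- The ring $D$ is noetherian of global dimension at most $n$, and $ext^i(M)=ext^i_D(M,D)$ vanishes for $i<cd(M)$.
- For a differential field $F\supseteq K$, the functor $M\mapsto M_F=F\otimes_KM$ is exact and faithful. It preserves dimension, multiplicity and projective dimension.

**LEMMA 2.1**: If $Q,N$ are finitely generated, $pd(N)\le p$ and $cd(Q)>p+i$, then $ext^i_D(Q,N)=0$.

*Proof*: This is clear for $p=0$. Otherwise, choose an exact sequence $0\to N_1\to D^c\to N\to0$. Then $ext_D^i(Q,N)$ embeds into $ext_D^{i+1}(Q,N_1)$, which vanishes by induction. Q.E.D.

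**DEFINITION 2.2**: A finitely generated module $L$ is *$r$-perfect* if $cd(L)=pd(L)=r$.

By Lemma 2.1 with $i=0$, every non-zero submodule of such a module is $r$-pure. Finitely generated projective $D$-modules are stably free. Hence, for $r\ge1$, the $r$-perfect modules are exactly the $r$-pure modules with a free resolution of length $r$ that are sought in [14].

The following upper bounds are essentially known (compare [11], [12], [17]). We include them for comparison.

**PROPOSITION 2.3**: Let $M$ be $r$-pure of multiplicity $\alpha$.

(i) If $r=0$ or $r\ge n-2$, then $\pi(M)=\alpha$.

(ii) If $K$ is a field of constants, then $\pi(M)\le\alpha^{r+1}$.

*Proof*: (i) The case $r=0$ is in [17]. For $r\ge1$, put $L=ext^r(ext^r(M))$. Then $M\subseteq L$ and $cd(L/M)\ge r+2$ ([5], Appendix IV). The proof of [14, Theorem 4.1] gives $L\subseteq L_1$ with $pd(L_1)\le r$ and with $L_1/L$ contained in a free module. Thus $pd(L_1/L)\le n-1\le r+1$, and $pd(L)\le r$.

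(ii) Put $m=n-r$. After a linear change of variables, $gr(M)$ is finite over $D'=K[d_1,\dots,d_m]$. Then $M$ is finite of rank $\alpha$ over $D'$, and torsion-free by purity.

The determinant trick, applied to lifts of homogeneous generators of $gr(M)$, shows that each $d_{m+l}$ satisfies on $M$ a monic equation over $D'$ whose degree equals its total degree. Monic factors of this equation have the same property. So does the characteristic polynomial $P_l$ of $d_{m+l}$ on $K(d_1,\dots,d_m)\otimes_{D'} M$, which is a product of such factors and has degree $\alpha$.

Hence $C=D/(P_1,\dots,P_r)$ is $r$-perfect of multiplicity $\alpha^r$, and $M$ is a $C$-module. A $D'$-linear embedding $M\subseteq D'^{\,\alpha}$ induces a $C$-linear embedding $M\subseteq hom_{D'}(C,D')^\alpha\simeq C^\alpha$. Q.E.D.

## 3) TOOLS FROM SYSTEM THEORY

From now on, $m=n-r$ and $k$ is a field of constants of characteristic zero. Let $k(x^1,\dots,x^n)\subseteq K\subseteq F$ be differential fields with $\partial_jx^i=\delta^i_j$. Suppose that $u^1,\dots,u^m\in F$ are such that

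$$\mathrm du^1,\dots,\mathrm du^m,\ \mathrm dx^{m+1},\dots,\mathrm dx^n$$

are linearly independent. The dual vector fields $e_1,\dots,e_m,f_1,\dots,f_r$ commute, and $D_F=F[e,f]$. The $f_l$ span the foliation with first integrals $u^a$.

Put $A=k[\chi_1,\dots,\chi_m]$. For a finitely generated $A$-module $M_0$, let $e_a$ act as $\chi_a$ and $f_l$ as zero, and set

$$[M_0]=D_F\otimes_{k[e,f]}M_0=F\otimes_kM_0 .$$

The ring $D_F$ is free over $k[e,f]$ on both sides. This functor is therefore exact, preserves dimension and multiplicity, and satisfies $pd[M_0]=r+pd_A(M_0)$. In particular $[A]$ is $r$-perfect of multiplicity one.

If $M_0$ is torsion-free of rank $\alpha>0$, it embeds into $A^\alpha$. Hence

$$\alpha([M_0])=\pi([M_0])=\alpha\quad\text{over }F. \tag{1}$$

We now describe two kinds of systems which take this form over $F$ but are defined over $K$.

Assume first that the $f_l$ have coefficients in $K$. A $p$-form $\Psi$ is *basic* if its interior products and Lie derivatives along the $f_l$ vanish. Equivalently, $\Psi=\sum_J\Psi_J\,\mathrm du^J$ with $f_l\Psi_J=0$.

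**DEFINITION 3.1**: $B^p$ is the $D_K$-module defined by the system "$\Psi$ is a basic $p$-form", and $Z^p$ is the module obtained by adding the equations $\mathrm d\Psi=0$.

The module $B^p$ is $r$-perfect of multiplicity $\binom mp$, because $B^p_F$ is a sum of that many copies of $[A]$. Moreover $Z^p_F=[Z_0]$, where $Z_0$ is the cokernel of the Koszul map $A\otimes\wedge^{p+1}k^m\to A\otimes\wedge^pk^m$. For $2\le p\le m-1$, exactness of the Koszul complex gives

$$0\to Z^p\to B^{p-1}\to B^{p-2}\ \text{ exact},\qquad \alpha(Z^p)=\binom{m-1}{p-1},\qquad pd(Z^p)=r+m-p. \tag{2}$$

The first embedding is the classical parametrization $\Psi=\mathrm d\phi$ by a basic form $\phi$.

Assume next that $m=2s$ and that the forms $\omega_i=\mathrm du^{2i-1}\wedge\mathrm du^{2i}$, for $1\le i\le s$, have coefficients in $K$. The $f_l$ are determined by the linear equations $i(f_l)\omega_i=0$ and $f_l(x^{m+j})=\delta^j_l$, so they are defined over $K$. So are the planes of $1$-forms

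$$W_i=\{\beta\mid\beta\wedge\omega_i=0\},$$

which have the bases $\mathrm du^{2i-1},\mathrm du^{2i}$ over $F$.

For $S\subseteq\{1,\dots,s\}$, we regard tensors $\phi$ in $\bigotimes_{i\in S}W_i$ as differential forms. In the above bases, define

$$(\operatorname{grad}_i\phi)_{\dots a\dots}=e_a\phi_{\dots}\qquad (i\notin S,\ a=2i-1,\,2i),$$

$$(\operatorname{curl}_i\phi)_{\dots}=e_{2i-1}\phi_{\dots2i\dots}-e_{2i}\phi_{\dots2i-1\dots}\qquad(i\in S).$$

Up to sign, these operators are the part of the exterior derivative that raises the degree in $W_i$, divided by $\omega_i$ in the second case. They are therefore defined over $K$. Operators with different indices commute, and $\operatorname{curl}_i\operatorname{grad}_i=0$.

**DEFINITION 3.2**: $M(s)$ is the $D_K$-module defined by the following system for a basic function $z$ and a basic tensor $y$ in $W_1\otimes\dots\otimes W_s$:

$$\operatorname{curl}_i\,y=\Big(\prod_{j\ne i}\operatorname{grad}_j\Big)z,\qquad 1\le i\le s. \tag{3}$$

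**EXAMPLE 3.3**: For $s=2$, the substitution $\Psi=y-z\omega_1+z\omega_2$ identifies this system with that of Example 1.2.

We write $\mathfrak p_i=(\chi_{2i-1},\chi_{2i})$.

**PROPOSITION 3.4**: $M(s)$ is $r$-pure, with $\alpha(M(s))=2$ and $\pi(M(s))\le2^s$. Over $F$ we have $\pi(M(s)_F)=2$.

*Proof*: Let $L$ be the module of a basic tensor $\phi$ in $W_1\otimes\dots\otimes W_s$. It is $r$-perfect of multiplicity $2^s$. The formulas

$$z=\operatorname{curl}_1\cdots\operatorname{curl}_s\phi,\qquad y=\sum_{i=1}^s\Big(\prod_{j\ne i}\operatorname{grad}_j\operatorname{curl}_j\Big)\phi$$

satisfy (3), and so define a morphism $M(s)\to L$. Over $F$, it comes from a morphism of $A$-modules $M_0\to A^{2^s}$, where $M_0$ is presented by (3).

The quotient $M_0/Az$ is presented by the equations $\operatorname{curl}_iy=0$. It is the tensor product over $k$ of the ideals $(\chi_{2i-1},\chi_{2i})\subset k[\chi_{2i-1},\chi_{2i}]$, that is, the ideal $\mathfrak p_1\cdots\mathfrak p_s$. So $M_0$ has rank at most two.

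The image of $z$ is non-zero. Now take a polynomial vector $\phi=\operatorname{grad}_1\psi$ with $\operatorname{curl}_2\cdots\operatorname{curl}_s\psi\ne0$. It gives $z=0$ and $y\ne0$, since only the term $i=1$ survives. The image of $M_0$ thus has rank two, and the kernel is torsion.

The kernel meets $Az$ trivially, so it embeds into $\mathfrak p_1\cdots\mathfrak p_s$ and is zero. Hence $M(s)\subseteq L$, and the remaining assertions follow from (1). Q.E.D.

**PROBLEM**: Can these potentials be replaced by smaller ones with coefficients in $K$, for example by using coordinates, gauge conditions or new characteristics?

## 4) SYMMETRIES OF PARAMETRIZING MODULES

In sections 4 and 5 we assume $r\ge2$, and we take $F=k(x)\langle u^1,\dots,u^m\rangle$ where the $u^a$ are *differential indeterminates*. This is the meaning of the word "generic". We write $D=D_F$.

Let $U^1,\dots,U^m$ be auxiliary variables and put $\varepsilon_a=\partial/\partial U^a$. A polynomial vector field $w=\sum w^a(U)\varepsilon_a$ over $k$ determines a unique $k(x)$-derivation $\hat w$ of $F$ that commutes with the $\partial_j$ and satisfies $\hat w(u^a)=w^a(u)$. The map $w\mapsto\hat w$ preserves brackets.

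Put $R=F[\chi_1,\dots,\chi_m]$ and $\mathfrak m=(\chi_1,\dots,\chi_m)$. Let $R_q$ be the space of forms of degree $q$, and put $V=R_1$. We treat two cases together.

- **Case A.** Here $m=2s$, and $K$ is the differential field generated over $k(x)$ by the coefficients of the $\omega_i$. The Lie algebra $\mathfrak h$ is spanned by the Hamiltonian fields $X_h=(\varepsilon_{2i-1}h)\varepsilon_{2i}-(\varepsilon_{2i}h)\varepsilon_{2i-1}$, with $h\in k[U^{2i-1},U^{2i}]$ and $1\le i\le s$. Its linear fields form $\mathfrak s=(\mathfrak{sl}_2)^s$. We put $I=\mathfrak p_1\cdots\mathfrak p_s\subset R$.
- **Case B.** Here $m\ge3$, and $K$ is the differential field generated over $k(x)$ by the coefficients of the $f_l$. The Lie algebra $\mathfrak h$ consists of all polynomial vector fields. We put $\mathfrak s=\mathfrak{sl}_m$ and $I=\mathfrak m$.

In both cases $\mathfrak h$ contains the $\varepsilon_a$, and $\dim R/I\le m-2$.

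Moreover, *$\hat w$ vanishes on $K$ for every $w\in\mathfrak h$*. In Case A this holds because Hamiltonian fields preserve area. In Case B, applying $\hat w$ to $f_l(u^a)=0$ gives $(\hat wf_l)(u^a)=-f_l(w^a(u))=0$. Since also $(\hat wf_l)(x^{m+j})=0$, we get $\hat wf_l=0$.

Let $\delta:F\to\Omega$ be the universal derivation over $k(x)$. The rule $d_j\delta b=\delta\partial_jb$ makes $\Omega$ a $D$-module, free on $\delta u^1,\dots,\delta u^m$. For any $D$-module $N$, the module $N\otimes_F\Omega$ with the Leibniz action is also free. Indeed, filtering $\Omega$ by order shows that the elements $\nu\otimes\delta u^a$ form a $D$-basis when $\nu$ runs over an $F$-basis of $N$. Consequently, for finitely generated $N$,

$$cd(N)\ge2\quad\Longrightarrow\quad hom_D(N,N_1\otimes\Omega)=ext^1_D(N,N_1\otimes\Omega)=0\ \text{ for all }N_1. \tag{4}$$

**LEMMA 4.1**: If $N$ is finitely generated with $cd(N)\ge2$, there is a unique additive map $\nabla:N\to N\otimes\Omega$ that commutes with the $d_j$ and satisfies

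$$\nabla(b\nu)=b\nabla\nu+\nu\otimes\delta b\qquad(b\in F,\ \nu\in N).$$

It commutes with morphisms between such modules. If $f_l\nu=0$ for all $l$, then $\nabla\nu=\sum_ae_a\nu\otimes\delta u^a$.

*Proof*: On $N\oplus(N\otimes\Omega)$, let $d_j$ act componentwise and put $b(\nu,\tau)=(b\nu,\,b\tau+\nu\otimes\delta b)$. This defines a $D$-module which is an extension of $N$ by $N\otimes\Omega$, and its splittings are exactly the maps $\nabla$. Existence and uniqueness follow from (4). For a morphism $g$, the map $(g\otimes1)\nabla-\nabla g$ is $D$-linear, so it also vanishes by (4).

For the last assertion we may thus take $N=[A]=D/\sum Df_l$ and $\nu=1$. This module has the $F$-basis $\nu_\mu=e^\mu\nu$, with $d_j\nu_\mu=\sum_a(\partial_ju^a)\nu_{\mu+1_a}$. Define $\nabla\nu_\mu=\sum_a\nu_{\mu+1_a}\otimes\delta u^a$ and extend by the Leibniz rule. Both $\nabla d_j\nu_\mu$ and $d_j\nabla\nu_\mu$ equal

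$$\sum_{a,b}(\partial_ju^b)\,\nu_{\mu+1_a+1_b}\otimes\delta u^a+\sum_a\nu_{\mu+1_a}\otimes\delta\partial_ju^a .$$

As $\nabla d_j-d_j\nabla$ is $F$-linear, it vanishes, and this is the required map. Q.E.D.

A *lift* of a polynomial vector field $w$ to $N$ is an additive map $\lambda:N\to N$ that commutes with the $d_j$ and satisfies $\lambda(b\nu)=b\lambda\nu+\hat w(b)\nu$. The contraction $\iota_w:N\otimes\Omega\to N$, $\nu\otimes\delta b\mapsto\hat w(b)\nu$, is $D$-linear. Hence $\nabla_w=\iota_w\nabla$ is a lift of $w$.

**LEMMA 4.2**: For $N$ as in Lemma 4.1 and any lift $\lambda$ of $v$, we have $[\lambda,\nabla_w]=\nabla_{[v,w]}$.

*Proof*: Let $\hat v$ act on $\Omega$ by $\hat v(b\,\delta c)=\hat v(b)\delta c+b\,\delta\hat v(c)$. Then $\Lambda=\lambda\otimes1+1\otimes\hat v$ is well defined on $N\otimes_F\Omega$ and commutes with the $d_j$. The Leibniz rules show that $\Lambda\nabla-\nabla\lambda$ is $D$-linear, so it is zero by (4). Evaluation on $\nu\otimes\delta b$ gives $\lambda\iota_w-\iota_w\Lambda=\iota_{[v,w]}$. It remains to compose this identity with $\nabla$. Q.E.D.

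Now let $L$ be *any* $r$-perfect $D_K$-module, and put $N=L_F$.

**PROPOSITION 4.3**: There is a representation $\Theta$ of $\mathfrak h$ by $F$-linear maps of $N$ with the following properties, where $\chi_a=-\Theta(\varepsilon_a)$.

(a) The $\chi_a$ are commuting $D$-linear maps. In particular $N$ is an $R$-module.

(b) $[\Theta(w),e_a]=[\Theta(w),\chi_a]=\Theta([\varepsilon_a,w])$ and $[\Theta(w),f_l]=0$.

(c) Each $\nu\in N$ is killed by $\Theta(w)$ for all $w$ vanishing to sufficiently high order at $U=0$.

(d) Let $\Psi=\sum\Psi_J\mathrm du^J$ be a basic $p$-form whose components in the frame $\mathrm dx$ belong to $L$. Then $\chi_a\Psi_J=e_a\Psi_J$, and the map $\wedge^pV\to N$ sending $\chi_{j_1}\wedge\dots\wedge\chi_{j_p}$ to $\Psi_{j_1\dots j_p}$ is $\mathfrak s$-equivariant. Here $\mathfrak s$ acts on $V$ by the commutators in (b).

*Proof*: For $w\in\mathfrak h$, the derivation $\hat w$ vanishes on $K$. So $\rho_w=\hat w\otimes1$ is a second lift of $w$ to $F\otimes_KL$, and $[\rho_v,\rho_w]=\rho_{[v,w]}$. The difference $\theta_w=\rho_w-\nabla_w$ is $D$-linear. By Lemma 4.2,

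$$[\theta_v,\theta_w]=\rho_{[v,w]}-\nabla_{[v,w]}-\nabla_{[v,w]}+\nabla_{[v,w]}=\theta_{[v,w]} .$$

Extend $\theta$ to an $F$-linear representation of $F\otimes_k\mathfrak h$. Translation of the variables $U$ by $u$ is an automorphism of this Lie algebra. We obtain a representation by setting

$$\Theta(w)=\theta_{w(U-u)}=\sum_\mu\frac{(-u)^\mu}{\mu!}\,\theta_{\varepsilon^\mu w},$$

where $\varepsilon^\mu$ differentiates the coefficients of $w$. Since $\Theta(\varepsilon_a)=\theta_{\varepsilon_a}$, we have (a). Since $e_a(u^b)=\delta^b_a$ and $f_l(u^b)=0$, the displayed formula gives the commutators with $e_a$ and $f_l$ in (b). The commutator with $\chi_a$ follows from the representation property.

For fixed $b\in F$, the chain rule expresses $\hat w(b)$ as a linear combination of finitely many $(\varepsilon^\mu w^a)(u)$, with coefficients independent of $w$. For fixed $\nu$ we therefore have a finite sum $\theta_w\nu=\sum(\varepsilon^\mu w^a)(u)\,\nu_{a,\mu}$, with the $\nu_{a,\mu}$ independent of $w$. Any such formula implies

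$$\Theta(w)\nu=\sum(\varepsilon^\mu w^a)(0)\,\nu_{a,\mu},$$

which proves (c).

In (d), the components of $\Psi$ in the frame $\mathrm dx$ are killed by $\rho_w$, while $\hat w(\mathrm du^b)=\sum_a(\varepsilon_aw^b)(u)\,\mathrm du^a$. This determines $\rho_w\Psi_J$. Lemma 4.1 gives $\nabla_w\Psi_J=\sum w^b(u)e_b\Psi_J$. For $p=1$ we obtain

$$\Theta(w)\Psi_a=-\sum_b(\varepsilon_aw^b)(0)\,\Psi_b-\sum_bw^b(0)\,e_b\Psi_a .$$

For general $p\ge0$, the first sum occurs once for each index. Constant fields $w$ give $\chi_a\Psi_J=e_a\Psi_J$. Linear fields give the equivariance, because then $[\Theta(w),\chi_a]=-\sum_b(\varepsilon_aw^b)\chi_b$. Q.E.D.

The next theorem removes the part of $L$ that may carry new characteristics and turns the rest into a commutative object.

**THEOREM 4.4**: Let $T$ be the $R$-torsion submodule of $N$, and put $N'=N/T$. Then $IT=0$. The $R$-module $N'$ is finitely generated of rank at most $\alpha(L)$, and $N'_{\mathfrak m}$ is free over $R_{\mathfrak m}$.

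*Proof*:

• STEP 1: *A generating function.* In Case A, write each monomial as $U^\mu=h_1\cdots h_s$, with $h_i$ a monomial in the $i$-th pair of variables, and put

$$\Theta_\mu=\frac1{\mu!}\,\Theta(X_{h_1})\cdots\Theta(X_{h_s}):N\to N.$$

The factors commute. In Case B, put

$$\Theta_\mu=\frac1{\mu!}\big(\Theta(U^\mu\varepsilon_1),\dots,\Theta(U^\mu\varepsilon_m)\big):N\to N^m.$$

Denote the target by $N^c$ in both cases. By Proposition 4.3(c), the sum

$$\Phi(\nu)=\sum_\mu\Theta_\mu(\nu)\,\eta^\mu\ \in\ N^c[\eta_1,\dots,\eta_m]$$

is finite. The map $\Phi$ is $F$-linear, and Proposition 4.3(b) gives

$$\Phi e_a=(e_a+\eta_a)\Phi,\qquad \Phi\chi_a=(\chi_a+\eta_a)\Phi,\qquad \Phi f_l=f_l\Phi. \tag{5}$$

The monomial generators of $I$ occur, up to sign, among the components of the $\Theta_\mu$. Thus $I$ kills $\ker\Phi$. Conversely, if $\Phi(\nu)\ne0$ and $0\neq g\in R$, the terms of highest degree in $\eta$ show that $\Phi(g\nu)\ne0$. Hence $T=\ker\Phi$ and $IT=0$. We may assume $N'\ne0$.

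• STEP 2: *Finite generation.* Filter $N'$ by the degree of $\Phi(\nu)$ in $\eta$. By (5), $gr(N')$ is a submodule of the free $F[\eta]$-module $N^c[\eta]$. Both $e_a$ and $\chi_a$ induce multiplication by $\eta_a$, and $f_l$ preserves each step of the filtration.

Suppose that $\nu_1,\dots,\nu_t$ have leading forms that are independent over $F[\eta]$. Then all the elements $e^\mu\nu_j$ are independent over $F$. Comparison with the Hilbert polynomial of $N$ gives $t\le\alpha(L)$. So $gr(N')$ has finite rank at most $\alpha(L)$.

A maximal independent family in $gr(N')$ lies in $E_0[\eta]$ for some finite-dimensional subspace $E_0\subseteq N^c$. Every other element is carried into $E_0[\eta]$ by a non-zero polynomial, so it already lies there. Thus $gr(N')$ is finitely generated.

The filtration is therefore good both over $D$ and over $R$. This proves finite generation over $R$ and the bound on the rank. Passing to induced filtrations, we also obtain:

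$(\ast)$ *Every subquotient of the $D[\chi]$-module $N'$ has the same dimension over $D$ as over $R$.*

• STEP 3: *Splitting.* The ring $D[\chi]$ is noetherian, and $I$ is generated by central monomials. Since $IT=0$, the Artin–Rees lemma gives an integer $t$ with $I^tN\cap T=0$. The projection $I^tN\to I^tN'$ is then an isomorphism.

By $(\ast)$, the module $Q=N'/I^tN'$ has dimension at most $m-2$, so $cd(Q)\ge r+2$. Lemma 2.1 gives $ext^1_D(Q,N)=0$. The inverse of the above isomorphism therefore extends to a $D$-linear map $N'\to N$.

Its composition with the projection differs from the identity of $N'$ by a map that factors through $Q$. This difference is zero: by (5), every non-zero $\nu\in N'$ has independent derivatives $e^\mu\nu$, so it generates a module of dimension $m$. Hence $N'$ is a direct summand of the $D$-module $N$, and $pd_D(N')\le r$.

• STEP 4: *Freeness at the origin.* Put $Q_a=N'/(\chi_1,\dots,\chi_a)N'$. Suppose that $a<m$ and $pd_D(Q_a)\le r+a$, as is true for $a=0$.

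The kernel of $\chi_{a+1}$ on $Q_a$ is killed by $\chi_1,\dots,\chi_{a+1}$. By $(\ast)$ its codimension is at least $r+a+1$, so it vanishes by Lemma 2.1. The exact sequence $0\to Q_a\to Q_a\to Q_{a+1}\to0$ then gives $pd_D(Q_{a+1})\le r+a+1$.

By induction, $\chi_1,\dots,\chi_m$ is a regular sequence on $N'$. Thus $tor_1^R(N',R/\mathfrak m)=0$, and $N'_{\mathfrak m}$ is free. Q.E.D.

**COROLLARY 4.5**: The space $E=N'/\mathfrak mN'$ is a representation of $\mathfrak s$ over $F$ with $\dim_FE\le\alpha(L)$. We have $\bigcap_q\mathfrak m^qN'=0$, and multiplication gives equivariant isomorphisms

$$R_q\otimes_FE\simeq\mathfrak m^qN'/\mathfrak m^{q+1}N'.$$

*Proof*: By Proposition 4.3(b), $\mathfrak s$ acts on $R$ by derivations preserving degree, compatibly with its action on $N$. It preserves $T$, since $g\nu=0$ implies $g^2\Theta(w)\nu=0$ for $w\in\mathfrak s$. It therefore acts on $N'$ and preserves each $\mathfrak m^qN'$. The other assertions follow from the inclusion $N'\subseteq N'_{\mathfrak m}$ and the freeness of $N'_{\mathfrak m}$. Q.E.D.

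## 5) LOWER BOUNDS

**THEOREM 5.1**: Let $r\ge2$, $s\ge1$ and $n=r+2s$, and let $K$ be the generic field of Case A. The $r$-pure $D_K$-module $M(s)$ satisfies

$$\alpha(M(s))=2,\qquad \pi(M(s))=2^s .$$

*Proof*: By Proposition 3.4, only the lower bound remains. Let $M(s)\subseteq L$ with $L$ an $r$-perfect module, and keep the notation of section 4.

By Proposition 4.3(d), the element $z$ is $\mathfrak s$-invariant, and $\chi_a$ acts as $e_a$ on $z$ and on the components of $y$ in the frame $\mathrm du$. In particular $\chi^\mu z=e^\mu z\ne0$ for every $\mu$. Since $IT=0$, the image $\bar z$ of $z$ in $N'$ is non-zero.

One component of the $i$-th equation (3) now gives

$$\Big(\prod_{j\ne i}\chi_{2j-1}\Big)\bar z\ \in\ \mathfrak p_iN'.$$

The monomial on the left is not in the prime ideal $\mathfrak p_i$. Hence the coordinates of $\bar z$ in a basis of $N'_{\mathfrak m}$ belong to $\mathfrak p_iR_{\mathfrak m}$, for every $i$.

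Let $q$ be the largest integer with $\bar z\in\mathfrak m^qN'$, and let $\zeta\in R_q\otimes E$ be the class of $\bar z$. It is non-zero and invariant. As the $\mathfrak p_i$ are homogeneous, its coordinates lie in $\bigcap_i\mathfrak p_i=I$. Writing $V_i$ for the span of $\chi_{2i-1},\chi_{2i}$, we may view $\zeta$ as a non-zero equivariant map

$$E^*\longrightarrow I\cap R_q=\bigoplus_{\substack{a_1+\dots+a_s=q\\ a_1,\dots,a_s\ge1}}S^{a_1}V_1\otimes\dots\otimes S^{a_s}V_s .$$

Each summand is an irreducible representation of $(\mathfrak{sl}_2)^s$ of dimension $\prod(a_i+1)\ge2^s$. The space $E^*$ maps onto at least one of them. Therefore $\alpha(L)\ge\dim E\ge2^s$. Q.E.D.

**REMARK 5.2**: The same values occur in $r+2s+1$ variables. Add a derivation acting trivially on $K$, so that the ring becomes $D_K[\lambda]$ with $\lambda$ central, and consider $M(s)[\lambda]$. The upper bound is unchanged.

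Let $L$ be an $r$-perfect module containing $M(s)[\lambda]$. Its localization $L'=K(\lambda)\otimes_{K[\lambda]}L$ contains $M(s)_{K(\lambda)}$ and has projective dimension at most $r$. Let $L'_q$ be the span of the image of $L_q$. Multiplying nested bases by powers of $\lambda$ gives $\dim_KL_q\ge\sum_{i\le q}\dim_{K(\lambda)}L'_i$. So $L'$ is $r$-perfect with $\alpha(L')\le\alpha(L)$, and Theorem 5.1 applies with $k(\lambda)$ in place of $k$.

**THEOREM 5.3**: Let $r\ge2$, $m=n-r$ and $2\le p\le m-1$, and let $K$ be the generic field of Case B. Then

$$\alpha(Z^p)=\binom{m-1}{p-1},\qquad\pi(Z^p)=\binom m{p-1}.$$

*Proof*: The multiplicity and the upper bound come from (2). Let $Z^p\subseteq L$ with $L$ an $r$-perfect module. We have $\chi_a\Psi_J=e_a\Psi_J\ne0$, so the images of the $\Psi_J$ in $N'$ are non-zero. Let $q$ be the largest integer such that all of them lie in $\mathfrak m^qN'$.

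By Proposition 4.3(d), their classes define a non-zero equivariant map $\wedge^pV\to R_q\otimes E$, that is, a map $E^*\to R_q\otimes\wedge^pV^*$. Because $\mathrm d\Psi=0$, the image lies in the kernel of exterior multiplication by $\sum\chi_a\otimes\chi_a^*$.

Under the isomorphism $\wedge^pV^*\simeq\wedge^{m-p}V$, this is the kernel of the Koszul map

$$S^qV\otimes\wedge^{m-p}V\longrightarrow S^{q+1}V\otimes\wedge^{m-p-1}V .$$

It is zero for $q=0$. For $q\ge1$, Pieri's rule identifies it with the irreducible representation of highest weight $(q-1)\varpi_1+\varpi_{m-p+1}$, where the $\varpi_i$ are the fundamental weights. By Weyl's dimension formula, its dimension is at least that for $q=1$, namely $\binom m{p-1}$. Hence $\alpha(L)\ge\dim E\ge\binom m{p-1}$. Q.E.D.

**EXAMPLE 5.4**: For $p=m-1$, the system describes a conserved current on the space of leaves. It has $\alpha=m-1$, while $\pi=\alpha(\alpha+1)/2$ is the number of components of the usual skew-symmetric superpotential. For a generic foliation with $r\ge2$, no relative parametrization over $K$ has smaller multiplicity than this one.

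## 6) POLYNOMIAL COEFFICIENTS

The vanishing (4) needs $r\ge2$ and generic functions. A different argument gives a smaller gap, but covers $r=1$ and explicit coefficients. It uses three known theorems.

- The characteristic set of a pure module is equidimensional ([5], recalled in [14, Theorem 3.31]).
- The radical characteristic ideal of a finitely generated $D$-module is closed under the Poisson bracket (Gabber [6]).
- For $m\ge2$, the differential Galois group of $\xi^{(m)}=t\xi$ over $\mathbb C(t)$ is $SL_m$ for odd $m$ and $Sp_m$ for even $m$ (Katz [9], §4.2). In both cases it is transitive on $\mathbb C^m\setminus\{0\}$.

**THEOREM 6.1**: Let $1\le r\le n-3$, $m=n-r$, $K=\mathbb C(x^1,\dots,x^n)$ and $t=x^{m+1}$. For the foliation spanned by

$$f_1=d_{m+1}+x^2d_1+\dots+x^md_{m-1}+(tx^1+1)d_m,\qquad f_l=d_{m+l}\quad(2\le l\le r),$$

we have $\alpha(Z^2)=m-1$ and $\pi(Z^2)=m$.

*Proof*:

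• STEP 1: *First integrals.* The flow of $f_1$ is the first order form of $\xi^{(m)}=t\xi+1$. Let $P$ be the Picard–Vessiot field of this equation over $\mathbb C(t)$. It is generated by a particular solution vector $x_0$ and a fundamental matrix $Y$ of the homogeneous system.

Let $F$ be obtained by adjoining the remaining independent variables to $P$, and put $u=Y^{-1}(x-x_0)$ with $x=(x^1,\dots,x^m)$. Then $f_l(u)=0$, and we are in the situation of section 3. Since $F=P(u,x^{m+2},\dots,x^n)$ and the constants of $P$ are $\mathbb C$, the elements of $F$ killed by all the $f_l$ form the field $\mathbb C(u)$.

The Galois group $G$ of $P$ acts on $F$ and fixes $K$. It acts faithfully by affine transformations on $u$, and through its linear part on the $e_a$. This linear part is the group $G_0$ of Katz's theorem.

The translations in $G$ form a $G_0$-stable subspace, which is $0$ or $\mathbb C^m$. If it were $0$, the reductive group $G\simeq G_0$ would fix a point of the affine space of solutions, giving a rational solution $\xi$. Such a solution has no finite pole, and comparison of degrees excludes polynomials. Hence $G$ contains all translations.

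• STEP 2: *A characteristic hypersurface.* By (2), we have $m-1=\alpha(Z^2)\le\pi(Z^2)\le m$. Suppose that $Z^2\subseteq L$, with $L$ an $r$-perfect module of multiplicity $m-1$. Then $Q=L/Z^2$ has codimension at least $r+1$.

If $cd(Q)\ge r+2$, the exact sequence in (2) and Lemma 2.1 give $ext^1_{D_K}(Q,Z^2)=0$. Then $Z^2$ is a direct summand of $L$, which contradicts $pd(Z^2)=r+m-2>r$. Thus $\dim Q=m-1$.

By equidimensionality, $L_F$ has the same characteristic set as $Z^2_F$. This is the linear space on which the symbols of the $f_l$ vanish, with the symbols $\chi_a$ of the $e_a$ as coordinates. The components of dimension $m-1$ of the characteristic set of $Q_F$ form a hypersurface in this space. Let $h\in F[\chi]$ be its homogeneous squarefree equation, normalized so that one coefficient equals $1$.

• STEP 3: *Invariance.* The Poisson bracket with the symbol of $f_l$ acts as $f_l$ on coefficients. By Gabber's theorem, this derivation preserves the characteristic ideal of $Q_F$, and hence its minimal primes. So $h$ divides $f_l(h)$. The normalization forces $f_l(h)=0$, and therefore $h\in\mathbb C(u)[\chi]$.

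Since $Q$ is defined over $K$, the group $G$ preserves the hypersurface. The translations fix the $\chi_a$, so they fix $h$, and $h\in\mathbb C[\chi]$. We have obtained a $G_0$-stable hypersurface of $\mathbb C^m$, which contradicts transitivity. Q.E.D.

For $n=4$ and $r=1$, the spatial components of a closed basic $2$-form are those of a frozen magnetic field. This gives Example 1.1. Combining the theorem with Proposition 2.3(i), we obtain:

**COROLLARY 6.2**: Let $0\le r\le n$. The following conditions are equivalent.

(i) Over every differential field of characteristic zero with $n$ commuting derivations, every $r$-pure module has a relative parametrization of the same multiplicity.

(ii) The same statement holds over $\mathbb C(x^1,\dots,x^n)$.

(iii) $r=0$ or $r\ge n-2$.

## 7) CONCLUSION

A relative parametrization with no superfluous arbitrary functions is guaranteed only for torsion-free modules and for modules of dimension at most two. With constant coefficients, the excess is bounded in terms of the multiplicity and the codimension. With generic variable coefficients and any fixed $r\ge2$, two arbitrary functions in the solution may require $2^{\lfloor (n-r)/2\rfloor}$ of them in the potentials, because every parametrizing module inherits the symmetries of the first integrals.

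All our examples do admit relative parametrizations, and we do not decide whether $\pi(M)$ can be infinite. Nor do we decide whether $\pi(M)$ is unbounded at fixed multiplicity when $r=1$, when $n$ is fixed, or when the coefficients are rational functions.

## 8) BIBLIOGRAPHY

[1] C. ANGHEL: The Recent Counterexamples to the Eisenbud-Schreyer-Weyman Ulrich Problem (2003) and to Hochster's Small Cohen-Macaulay Conjecture (1973): a Survey, with a Generalization to Arbitrary Dimension, arXiv:2610.30027, 2026.

[2] M.F. ATIYAH: Complex Analytic Connections in Fibre Bundles, Trans. Amer. Math. Soc., 85, 1957, 181-207.

[3] B. BAKALOV, A. D'ANDREA, V.G. KAC: Irreducible Modules over Finite Simple Lie Pseudoalgebras I. Primitive Pseudoalgebras of Type W and S, arXiv:math/0410213.

[4] J. BERNSTEIN, V. LUNTS: On Non-holonomic Irreducible D-modules, Invent. Math., 94, 1988, 223-243.

[5] J.-E. BJÖRK: Analytic D-modules and Applications, Kluwer, 1993.

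[6] O. GABBER: The Integrability of the Characteristic Variety, Amer. J. Math., 103, 1981, 445-468.

[7] R. HARTSHORNE: Stable Reflexive Sheaves, Math. Ann., 254, 1980, 121-176.

[8] M. KASHIWARA: Algebraic Study of Systems of Partial Differential Equations, Mém. Soc. Math. France, 63, 1995.

[9] N.M. KATZ: On the Calculation of Some Differential Galois Groups, Invent. Math., 87, 1987, 13-61.

[10] J. KRASIL'SHCHIK, A. VERBOVETSKY: Homological Methods in Equations of Mathematical Physics, arXiv:math/9808130.

[11] F.S. MACAULAY: The Algebraic Theory of Modular Systems, Cambridge University Press, 1916.

[12] H. MIYAHARA, K. NISHIDA: Cohen-Macaulay Modules and Holonomic Modules over Filtered Rings, arXiv:0711.0057.

[13] OPENAI: A Complete Local Domain without a Small Cohen–Macaulay Module, preprint, 2026, github.com/openai/math.

[14] J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv:1212.4590, 2012.

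[15] J.-F. POMMARET: Pure Differential Modules and a Result of Macaulay on Unmixed Polynomial Ideals, arXiv:1507.07233, 2015.

[16] J.-F. POMMARET: Minimum Parametrization of the Cauchy Stress Operator, arXiv:2101.03959, 2021.

[17] J.-F. POMMARET, A. QUADRAT: Localization and Parametrization of Linear Multidimensional Control Systems, Systems & Control Letters, 37, 1999, 247-260.

[18] A.N. RUDAKOV: Irreducible Representations of Infinite-dimensional Lie Algebras of Cartan Type, Math. USSR Izvestija, 8, 1974, 836-866.
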